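\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
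\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Filtered AdaGrad: a Classification of Accumulation Rules\\ for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
AdaGrad builds its stepsizes from accumulated gradients, and can therefore lose the benefit of smoothness on composite problems. Accumulating successive gradient differences is known to repair this. In this work, we determine exactly which linear combinations of past gradients may be accumulated. For an arbitrary filter with exponentially decaying coefficients and an arbitrary momentum parameter, we prove that the standard $\cO(n^{-(1+\nu)/2})$ rate holds for every H\"older exponent $\nu\in[0,1]$ if and only if the transfer function vanishes at $1$ and its zeros on the unit circle satisfy a nonresonance condition. The positive part covers block-wise metrics and stochastic oracles. It applies to differences of every order and to the residuals used by AdaBelief and AGD. The obstruction is arithmetic: without momentum, a single further pair of zeros $e^{\pm i\theta}$ is harmless unless $\theta\in\{\pi/2,2\pi/3,3\pi/4,\dots\}\cup\{\pi\}$, in which case the method can cycle forever. Finally, we answer negatively a question of Bojovi\'c, Salzo and Pontil. For every $\nu<1$, the iterates of AdaGrad-Diff, and of every other filtered method without momentum, may fail to converge on a coercive convex function of two variables.
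\end{abstract}

\section{Introduction}

The right stepsize for a gradient method depends on the regularity of the objective, which is seldom known. AdaGrad \citep{duchi,mcmahan} estimates it along the run, dividing a base parameter $\eta$ by the square root of the sum of the squared gradient norms. On convex functions with a $\nu$-H\"older gradient, the scalar version of this rule gives the standard rate $\cO(n^{-(1+\nu)/2})$ without knowledge of $\nu$ \citep{orabona}. We call this behavior \emph{universality}. Throughout the paper, the word refers to these nonaccelerated rates.

The picture changes for composite problems
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=f(x)+\varphi(x),
\end{equation}
in which $f$ is accessed through subgradients $g^k\in\partial f(x^k)$ and $\varphi$ through its proximity operator. Here $g^k$ need not be small near a solution. \citet{bsp} showed that this can slow AdaGrad down to almost the nonsmooth rate, and asked what should be accumulated in place of $g^k$. They then analyzed one answer, AdaGrad-Diff, which uses $g^k-g^{k-1}$.

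\paragraph{From Gradient Differences to Gradient Filters.}
There are many other candidates: the deviation of the gradient from its moving average, the increment of the momentum, a difference of higher order, or the difference with an older gradient. All have the form
\begin{equation}\label{eq:filter}
h^k=\sum_{l\ge0}p_l\,g^{k-l},\qquad\text{with transfer function}\qquad P(z)=\sum_{l\ge0}p_lz^l .
\end{equation}
AdaGrad corresponds to $P=1$ and AdaGrad-Diff to $P=1-z$. The existing analysis succeeds because the error of one proximal gradient step is bounded in terms of $\norm{g^k-g^{k-1}}^2$, the very quantity that is accumulated. It does not apply when $P(z)/(1-z)$ vanishes somewhere on the unit circle, since then $h^k$ can be negligible while the first differences are large.

In this paper we classify all these rules. A filter may ignore an oscillation of the gradients as long as no convex problem can sustain that oscillation, and convexity turns out to permit few of them. For instance, without momentum, the method based on
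\[
P(z)=(1-z)(1-2z\cos\theta+z^2),\qquad \theta\in[0,\pi],
\]
is universal if and only if $\theta$ does not belong to
\begin{equation}\label{eq:Theta}
\Theta:=\{\pi-\pi/N\mid N=2,3,\dots\}\cup\{\pi\}.
\end{equation}

\subsection{Related Work}

Reducing the stepsize in response to oscillations is an idea that goes back to \citet{kesten}. For composite problems on bounded domains, \citet{rodomanov} proved universal rates for scalar stepsizes built from first differences. The work closest to ours is \citep{bsp}, see also \citep{bsp2}. It contains the lower bound for $P=1$, the block-wise rates for $P=1-z$, and weak convergence of the iterates when $\nu=1$, the last without any boundedness assumption. We borrow from it the linear tilt in Proposition~\ref{prop:tilt}, the form of the variance condition, and the self-bounding step in Section~\ref{sec:rates}. Another remedy is to accumulate gradient mappings \citep{ene,wang}; these are not filters of the gradients of $f$. AdaBelief \citep{zhuang} and AGD \citep{yue} use particular filters, but average their squares exponentially, whereas we sum them. We are not aware of an earlier necessary and sufficient condition for a family of accumulation rules.

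Our upper bound uses the convexity inequalities between iterates at all lags. These also underlie the multipliers of \citet{zames}, which \citet{lessard} applied to methods with constant parameters. Our lower bounds prescribe a trajectory and then interpolate a convex problem, as in performance estimation \citep{taylor}. Cycles on roots of unity were used by \citet{goujaud} to study the heavy-ball method.

Convergence of the iterates of AdaGrad was proved by \citet{traore} for Lipschitz gradients and studied by \citet{besancon} under generalized smoothness. \citet{bolte} constructed nonconvergent trajectories of several other methods on planar convex functions. The H\"older-smooth case for AdaGrad-Diff is left open in \citep{bsp}.

\subsection{Contributions}

\begin{itemize}[leftmargin=3ex]
\item We prove that a filtered method, with or without momentum, is universal if and only if $P(1)=0$ and it is nonresonant (Theorem~\ref{thm:class}). The condition involves only the set of zeros of $P$ on the unit circle. Their multiplicities and all the other zeros are irrelevant.
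\item We show that every such method attains the standard rates also with block-wise metrics and stochastic oracles (Theorem~\ref{thm:upper}). This covers differences of every order, and cumulative versions of AdaBelief and AGD, with any momentum parameter.
\item We make the condition explicit when the zeros are independent, which leads to the set $\Theta$. We also show that, without momentum, accumulating $g^k-g^{k-N}$ works only for $N=1$ (Corollary~\ref{cor:explicit}).
\item We prove that the iterates of every universal method converge weakly when $\nu=1$. Without momentum, no filter guarantees their convergence for any $\nu<1$ (Theorem~\ref{thm:iterates}).
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:lower} describes the ways in which a filter can fail. Section~\ref{sec:main} presents the general algorithm and states the main results, which are proved in Section~\ref{sec:analysis}. Three auxiliary computations are given in the Appendix.

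\subsection{Notation}

Hilbert spaces are real and separable, $\mathbb C^M$ carries the real part of its Hermitian product, and $0^0=1$. We write $\iota_S$ for the indicator function of a set $S$, $\norm{x}_W^2=\pair{Wx}{x}$, $\prox^W_\varphi(x)=\argmin_y\{\varphi(y)+\frac12\norm{y-x}_W^2\}$, and $\bar x^n=n^{-1}\sum_{k=1}^nx^k$.

A \emph{filter} is an exponentially decaying real sequence $p=(p_l)_{l\ge0}$ with $p_0\ne0$. Its transfer function is analytic near the closed unit disc, so that
\[
Z:=\{z\in\mathbb C\mid |z|=1,\ P(z)=0\}
\]
is finite and closed under conjugation. Given a momentum parameter $\beta\in[0,1[$ and a sequence $a\colon\Z\to\R$ of at most polynomial growth, we set
\[
\tilde a(j):=(1-\beta)\sum_{l\ge0}\beta^la(j+l).
\]
An even sequence $r\colon\Z\to\R$ is \emph{positive definite} if the matrix $(r(i-j))_{i,j}$ is positive semidefinite; $r=0$ is allowed. We denote by $r^\sharp$ its primitive, defined by $r^\sharp(1)=0$ and $r^\sharp(j+1)-r^\sharp(j)=r(j)$. Since $r$ is even and $|r(j)|\le r(0)$,
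\begin{equation}\label{eq:sharp}
r^\sharp(j)+r^\sharp(1-j)=-r(0),\qquad r^\sharp(j)+r^\sharp(-j)=-r(0)-r(j)\le0 .
\end{equation}

\section{Lower Bounds for Filtered AdaGrad}\label{sec:lower}

In this section the stepsize is scalar and the subgradients $g^n=g(x^n)\in\partial f(x^n)$ are exact. Given $\eta,\varepsilon>0$, we set $g^k=g^0$ for $k<0$, define $h^n$ by \eqref{eq:filter}, and iterate
\begin{equation}\label{eq:scheme}
\begin{gathered}
m^n=(1-\beta)\sum_{l\ge0}\beta^lg^{n-l},\qquad
w_n=\varepsilon+\Big(\sum_{k=0}^n\norm{h^k}^2\Big)^{1/2},\qquad \gamma_n=\frac{\eta}{w_n},\\
x^{n+1}=\prox_{\gamma_n\varphi}(x^n-\gamma_nm^n).
\end{gathered}
\end{equation}

\subsection{Two Pathological Examples}

The first example concerns filters that respond to a constant gradient.

\begin{proposition}\label{prop:tilt}
Suppose that $P(1)\neq0$. For all $\eta,\varepsilon>0$ and $n\ge1$, there is a splitting of $F(x)=x^2/2+\iota_{[-1,1]}(x)$ with $f''=1$ for which \eqref{eq:scheme}, started at $x^0=1$, gives $F(\bar x^n)-F_\star\ge1/8$.
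\end{proposition}

\begin{proof}
For $t>1$, let $f(x)=x^2/2-tx$ and $\varphi(x)=tx+\iota_{[-1,1]}(x)$. Then $x^{k+1}$ is the projection of $x^k-\gamma_k(m^k+t)$ onto $[-1,1]$. Moreover, $|m^k+t|\le1$ and $\gamma_k\le\eta/(|P(1)|(t-1))$. For $t$ large, $x^1,\dots,x^n$ are thus at least $1/2$.
\end{proof}

In the second example the iterates travel along a star polygon that the filter does not see.

\begin{proposition}\label{prop:star}
Suppose that $\beta=0$ and $P(e^{i\theta})=0$ for some $\theta\in\Theta$. For all $\eta,\varepsilon>0$, there are a polyhedral problem in $\R^3$ with bounded domain, a subgradient selection and a starting point for which the iterates are periodic and $\inf_nF(\bar x^n)>F_\star$.
\end{proposition}

\begin{proof}
If $\theta=\pi-\pi/N$, then, for every $j\in\Z$,
\begin{equation}\label{eq:star}
|\sin((j-\tfrac12)\theta)|=\Big|\cos\frac{(2j-1)\pi}{2N}\Big|\le\cos\frac{\pi}{2N}=\sin\frac\theta2 .
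\end{equation}
The inequality between the outer terms also holds for $\theta=\pi$. Let $z=e^{i\theta}$ and, in $\mathbb C\times\R$, prescribe $g^k=((1-z)z^k,0)$ for $k\ge0$. Since $P(\bar z)=0$, we have $\norm{h^k}\le4\sum_{l>k}|p_l|$, and hence $\rho:=\inf_k\gamma_k>0$. Set $x^k=(\rho z^k,0)$. By \eqref{eq:star},
\[
j\mapsto\pair{g^k}{x^{k+j}}=-2\rho\sin(\theta/2)\sin((j-\tfrac12)\theta)
\]
attains its maximum $c:=2\rho\sin^2(\theta/2)$ at $j=0$ and its minimum at $j=1$. Let
\[
f(x,t)=\max\Big\{\max_k\pair{g^k}{(x,t)},\ \frac c2(1-t)\Big\},\qquad \varphi=\iota_S,\quad S=\conv\{\rho z^k\mid k\ge0\}\times[0,1].
\]
Then $g^k\in\partial f(x^k)$, and $x^k-\gamma_kg^k-x^{k+1}=-(\gamma_k-\rho)g^k$ is normal to $S$ at $x^{k+1}$. Thus $(x^k)$ is generated by \eqref{eq:scheme}. Finally, $F(\bar x^n)\ge c/2$, whereas $F(0,1)=0$.
\end{proof}

\subsection{Resonance and the Lower Bound}

The next definition isolates the general form of this phenomenon.

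\begin{definition}[Resonance]\label{def:res}
Suppose that $P(1)=0$. The pair $(p,\beta)$ is \emph{resonant} if there exist a nonzero real sequence of the form $a(j)=\sum_{z\in Z}c_zz^j$ and a positive definite sequence $r$ such that
\begin{equation}\label{eq:res}
(\forall j\in\Z)\qquad a(j)\ge a(0)=0\quad\text{and}\quad\tilde a(j)\le\tilde a(1)+r^\sharp(j).
\end{equation}
\end{definition}

\begin{remark}
For $\beta=0$ and $r=0$, condition \eqref{eq:res} says that the filter annihilates a bounded sequence which jumps from its minimum to its maximum in one step. In general, $a(j)$ plays the role of the mean Bregman gap between iterates $j$ steps apart, and $r$ that of the autocorrelation of the steps. The two inequalities express the convexity of $f$ and of $\varphi$, respectively.
\end{remark}

We need a damping lemma, whose proof is in the Appendix.

\begin{lemma}\label{lem:damp}
Let $r$ be positive definite, let $\psi=r^\sharp+r(0)/2$, and let $\kappa\in\,]0,1[$. Then $\Gamma(j):=\sum_{l>|j|}\kappa^l\psi(l)$ is positive definite.
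\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(p,\beta)$ be resonant. There are $c,G>0$ with the following property. For every large $n$, there exist a convex $G$-Lipschitz function $f$ with a subgradient selection, a polytope $S$ of diameter at most $2$, a point $x^0\in S$, and $\varepsilon\in\,]0,\sqrt n]$, such that \eqref{eq:scheme} with $\varphi=\iota_S$ and $\eta=1$ gives
\[
F(\bar x^n)-F_\star\ge c\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}

\begin{proof}
Let $(a,r)$ satisfy \eqref{eq:res}. All constants below depend only on $(p,\beta,a,r)$. For a large parameter $K$, set
\[
\kappa=1-K^{-2},\qquad \rho=K^{-6},\qquad\varepsilon=K^5 .
\]

\noindent\textbf{Step 1.} The mean $\bar a=c_1$ of $a$ is positive, because $a^2\le\norm{a}_\infty a$ and $a^2$ has mean $\sum_z|c_z|^2>0$. Let $\psi=r^\sharp+r(0)/2$ and $b=\tilde a-\bar a-\psi$. By \eqref{eq:sharp}, $\psi(1-j)=-\psi(j)$. By \eqref{eq:res}, $b(j)\le b(1)$ for every $j$. Hence $\psi$ is bounded from below, and therefore bounded. The averages of $b$ over $\{1-J,\dots,J\}$ tend to zero, so $b(1)\ge0$. Consequently,
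\begin{equation}\label{eq:b}
(\forall j\in\Z)(\forall t\in[0,1])\qquad b(1)-t\,b(j)\ge0 .
\end{equation}

\noindent\textbf{Step 2.} We represent $\psi$ and $a$ by vectors. By Lemma~\ref{lem:damp}, there is a sequence $(y^k)$ in a Hilbert space with $\pair{y^k}{y^{k+j}}=\Gamma(j)$. It satisfies $\norm{y^k}=\cO(K)$ and
\begin{equation}\label{eq:y}
\pair{y^{k+1}-y^k}{y^{k+j}}=\kappa^{\max\{j,1-j\}}\psi(j)=\kappa^{|j|}\psi(j)+\cO(K^{-2}).
\end{equation}
Take also vectors $v^k$ with $\pair{v^k}{v^{k+j}}=\kappa^{|j|}$, and define, for $k\in\Z$,
\[
U^k=(z^k)_{z\in Z\setminus\{1\}}\otimes v^k,\qquad Q^k=(-\overline{c_z}\,z^k)_{z\in Z\setminus\{1\}}\otimes v^k .
\]
Since $P(\bar z)=0$ on $Z$ and $\norm{v^{k-l}-v^k}\le\sqrt{2l}/K$, we have
\begin{equation}\label{eq:Q}
\pair{Q^k}{U^{k+j}}=-\kappa^{|j|}(a(j)-\bar a),\qquad \Big\lVert\sum_{l\ge0}p_lQ^{k-l}\Big\rVert=\cO(K^{-1}).
\end{equation}

\noindent\textbf{Step 3.} We prescribe the gradients. Let $(e_k)$ be orthonormal, let $(\mu_k)_{0\le k\le n}$ be nondecreasing in $[K^{-1},1]$, and set $\lambda_k=B(\mu_k+\beta^k)$. The constant $B$ will be fixed in Step 4. In a direct sum of four spaces, the last being $\R$, let
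\[
g^0=(Q^0,-\lambda_0e_1,0,0),\qquad g^k=\Big(Q^k,\ \frac{\beta\lambda_{k-1}e_k-\lambda_ke_{k+1}}{1-\beta},\ 0,\ 0\Big)\quad(1\le k\le n).
\]
These vectors are bounded by a constant, and the second component of $m^k$ is exactly $-\lambda_ke_{k+1}$. By \eqref{eq:Q} and the decay of $p$, there are $C_1>0$ and $\vartheta\in\,]0,1[$, which may depend on $B$ but not on $(\mu_k)$, such that $\norm{h^k}\le C_1(\mu_k+\vartheta^k)$. We now define $K$ and $\mu_k$ by
\[
n=\frac{\log K}{(C_1\rho)^2},\qquad \mu_k=K^{-1}\exp\big((C_1\rho)^2k\big).
\]
Then $\mu_n=1$ and $\rho$ is of order $\sqrt{\log n/n}$. For $n$ large, $\varepsilon\le\sqrt n$ and $\sum_{l\le k}\mu_l^2\le\mu_k^2/(C_1\rho)^2$. Hence
\begin{equation}\label{eq:w}
K^{-1}\le\rho w_k\le3\mu_k,\qquad 0\le w_{k+1}-w_k\le2C_1 .
\end{equation}

\noindent\textbf{Step 4.} Define
\[
x^k=\big(\rho U^k,\ \rho e_k,\ \sqrt{\rho/w_k}\,y^k,\ 0\big),\qquad x^\circ=(0,0,0,1),\qquad S=\conv\{x^0,\dots,x^n,x^\circ\}.
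\]
The diameter of $S$ is at most $2$ for $n$ large. We claim that, for $0\le k<n$, the point $x^{k+1}$ is the projection of $x^k-m^k/w_k$ onto $S$. This means that
\[
T:=\rho^{-1}\pair{m^k+w_k(x^{k+1}-x^k)}{x-x^{k+1}}\ge0
\]
for every $x\in\{x^0,\dots,x^n,x^\circ\}$. Let $x=x^{k+j}$ with $j\ne1$. Then $T$ is the sum of four contributions.
\begin{itemize}[leftmargin=3ex]
\item By \eqref{eq:Q} and $|\kappa^{|j+l|}-\kappa^{|j|}|\le lK^{-2}$, the first component of $m^k$ gives
\[
\tilde a(1)-\bar a-\kappa^{|j|}(\tilde a(j)-\bar a)+\cO(K^{-2}+\beta^k).
\]
\item The second component of $m^k$ gives $\lambda_k$.
\item The first two components of $x^{k+1}-x^k$ give $\cO(\rho w_k)$, which is $\cO(\mu_k)$ by \eqref{eq:w}.
\item The third component gives $\pair{t_1y^{k+1}-y^k}{t_jy^{k+j}-t_1y^{k+1}}$, where $t_j=\sqrt{w_k/w_{k+j}}$. By \eqref{eq:w}, $t_j\le\sqrt{3K}$ and $|t_j-1|\le2C_1|j|K^{-5}$. Replacing $t_1$ by $1$ changes this product by $\cO(C_1K^{-5/2})$. By \eqref{eq:y} and $|j|\kappa^{|j|}\le K^2$, replacing then $t_j$ by $1$ changes it by $\cO(C_1K^{-3})$. The contribution is therefore $\kappa^{|j|}\psi(j)-\psi(1)+\cO(K^{-2}+C_1K^{-5/2})$.
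\end{itemize}
None of the implied constants depends on $B$. Thus, for some $C_0$ independent of $B$,
\[
T\ge b(1)-\kappa^{|j|}b(j)+(B-C_0)(\mu_k+\beta^k)-C_0C_1K^{-5/2}.
\]
For $x=x^\circ$ the same estimate holds with $\kappa^{|j|}$ replaced by $0$. Fix $B=C_0+1$. Since $\mu_k\ge K^{-1}$, the claim follows from \eqref{eq:b} for $n$ large.

\noindent\textbf{Step 5.} The second component of $g^k$ has a nonnegative coefficient on $e_k$ and nonpositive coefficients on the other basis vectors. Hence, by \eqref{eq:Q},
\[
\pair{g^k}{x^k-x^{k+j}}\ge\rho\big[(1-\kappa^{|j|})\bar a+\kappa^{|j|}a(j)\big]\ge0,\qquad\pair{g^k}{x^k}\ge\rho\bar a .
\]
Writing $x_4$ for the last component of $x$, let
\[
f(x)=\max\Big\{\max_{0\le k\le n}\pair{g^k}{x-x^k},\ -\frac{\rho\bar a}2(1+x_4)\Big\}.
\]
Then $f(x^k)=0$ and $g^k\in\partial f(x^k)$. The points $x^k$ are distinct, so we may select $g(x^k)=g^k$, and by Step 4 they are the iterates of \eqref{eq:scheme}. Finally, $F(\bar x^n)\ge-\rho\bar a/2$ and $F(x^\circ)=-\rho\bar a$.
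\end{proof}

\section{Filtered AdaGrad and its Convergence}\label{sec:main}

We now show that there are no further obstructions. We consider \eqref{eq:problem} under the following assumptions.

\begin{assumption}\label{ass:0}
$X=\bigoplus_{i=1}^dX_i$ is a direct sum of Hilbert spaces, $f\colon X\to\R$ is convex and continuous, and $\varphi$ is proper, convex and lower semicontinuous, with $\operatorname{diam}(\dom\varphi)\le D$. We set $F_\star=\min F$.
\end{assumption}

\begin{assumption}\label{ass:1}
There are $\nu\in[0,1]$, $L>0$ and a selection $g(x)\in\partial f(x)$ such that $\norm{g(x)-g(y)}\le L\norm{x-y}^\nu$ for all $x,y\in X$. We set $q=2\nu/(1+\nu)$ and $D_f(x,y)=f(x)-f(y)-\pair{g(y)}{x-y}$.
\end{assumption}

\begin{assumption}\label{ass:2}
The oracle $\hat g$ is measurable and, for some $\sigma\ge0$ and every $x\in\dom\varphi$,
\[
\EE[\hat g(x,\zeta)]=g(x),\qquad \EE\norm{\hat g(x,\zeta)-g(x)}^2\le L^{2-q}(F(x)-F_\star)^q+\sigma^2 .
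\]
\end{assumption}

The case $\nu=0$ contains all Lipschitz-continuous functions. After enlarging $L$ if necessary, Assumption~\ref{ass:2} follows from the variance condition of \citet{bsp}, so it covers both bounded variance and interpolation.

\begin{algorithm}[Filtered AdaGrad]\label{alg}
Let $p$ be a filter, $\beta\in[0,1[$, $\eta,\varepsilon>0$ and $x^0\in\dom\varphi$. Let $(\zeta_n)$ be independent copies of $\zeta$. With the convention $g^k=g^0$ for $k<0$, define
\[
\begin{array}{l}
\text{for } n=0,1,\dots\\
\left\lfloor\begin{array}{l}
g^n=\hat g(x^n,\zeta_n)\\[1ex]
h^n=\sum_{l\ge0}p_lg^{n-l},\qquad m^n=(1-\beta)\sum_{l\ge0}\beta^lg^{n-l}\\[1ex]
w_i^n=\varepsilon+\big(\sum_{k=0}^n\norm{h_i^k}^2\big)^{1/2},\qquad W_n=\bigoplus_{i=1}^dw_i^n\,\mathrm{Id}_i\\[1ex]
x^{n+1}=\prox^{W_n}_{\eta\varphi}\big(x^n-\eta W_n^{-1}m^n\big).
\end{array}\right.
\end{array}
\]
\end{algorithm}

For $P=1-z$ and $\beta=0$ this is AdaGrad-Diff, except that \citet{bsp} initialize with $g^{-1}=0$. We set
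\[
R=\eta+\frac{D^2}{\eta},\qquad\Lambda=F(x^0)-F_\star+\frac{\varepsilon D^2}{\eta}.
\]

\begin{theorem}[Convergence Rates]\label{thm:upper}
Suppose that $P(1)=0$ and $(p,\beta)$ is not resonant. There is a constant $C$, depending only on $(p,\beta)$, such that, under Assumptions~\ref{ass:0}--\ref{ass:2}, Algorithm~\ref{alg} satisfies, for every $n\ge1$,
\begin{equation}\label{eq:rate}
\EE[F(\bar x^n)-F_\star]\le C\bigg(\frac\Lambda n+\frac{L(\sqrt d\,R)^{1+\nu}}{n^{(1+\nu)/2}}+\frac{\sigma\sqrt d\,R}{\sqrt n}\bigg).
\end{equation}
\end{theorem}

We call $(p,\beta)$ \emph{universal} if there is a constant $C$ for which \eqref{eq:rate}, with $d=1$ and $\sigma=0$, holds for exact subgradients, for all $\nu\in[0,1]$, all problems satisfying Assumptions~\ref{ass:0} and~\ref{ass:1}, and all $x^0,\eta,\varepsilon,n$.

\begin{theorem}[Classification]\label{thm:class}
A pair $(p,\beta)$ is universal if and only if $P(1)=0$ and it is not resonant.
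\end{theorem}

In particular, universality for scalar stepsizes and exact subgradients already implies the block-wise and stochastic guarantees.

We say that points $z_1,\dots,z_M$ of the unit circle are \emph{independent} if the closure of $\{(z_1^j,\dots,z_M^j)\mid j\in\Z\}$ is the product of the closures of the sets $\{z_i^j\mid j\in\Z\}$. This is automatic for $M=1$, and it holds for roots of unity of pairwise coprime orders.

\begin{corollary}[Explicit Criteria]\label{cor:explicit}
Suppose that $P(1)=0$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item If $Z=\{1\}$, then $(p,\beta)$ is universal for every $\beta\in[0,1[$.
\item Suppose that the points of $Z$ with positive imaginary part are independent. Then $(p,0)$ is universal if and only if $P(e^{i\theta})\neq0$ for every $\theta\in\Theta$. Otherwise the method can cycle forever.
\item For $P=1-z^N$, the pair $(p,0)$ is universal if and only if $N=1$.
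\end{enumerate}
\end{corollary}

\begin{remark}\
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item The first item covers the differences $(1-z)^N$ of every order. It also covers the residual $g^n-m^n$ of AdaBelief, for $\beta>0$, and the increment $m^n-m^{n-1}$ of AGD. Their transfer functions are multiples of $(1-z)/(1-\beta z)$.
\item Independence cannot be dropped, because harmless frequencies can resonate together. Let $\theta\in\,]\pi/2,\pi[$ and $A(t)=\sin t+c\sin2t$, with $c=-\cos(\theta/2)/(2\cos\theta)>0$. The odd function $A$ attains its maximum in $[0,\pi/2]$, where it is concave, and $A'(\theta/2)=0$. Hence $a(j)=A((j-\frac12)\theta)+A(\theta/2)$ satisfies \eqref{eq:res} with $\beta=0$ and $r=0$. So $(p,0)$ is resonant whenever $P$ vanishes at $1$, $e^{i\theta}$ and $e^{2i\theta}$, even if $\theta/\pi$ is irrational.
\end{enumerate}
\end{remark}

The last result shows that Lipschitz-smoothness is the exact threshold, within the H\"older scale, for convergence of the iterates.

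\begin{theorem}[Convergence of the Iterates]\label{thm:iterates}
Let the subgradients be exact.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item If $(p,\beta)$ is universal and Assumptions~\ref{ass:0} and~\ref{ass:1} hold with $\nu=1$, then $(x^n)$ converges weakly to a minimizer of $F$.
\item Let $\nu\in\,]0,1[$, let $p$ be any filter, let $\beta=0$, and let $\eta,\varepsilon>0$. There are a coercive convex function $f\colon\R^2\to\R$ with $\nu$-H\"older gradient and a starting point such that the iterates of \eqref{eq:scheme} with $\varphi=0$ stay in $[-1,1]^2$ and do not converge. The same holds with the initialization $g^k=0$ for $k<0$, and hence for scalar AdaGrad and AdaGrad-Diff.
\end{enumerate}
\end{theorem}

\section{Convergence Analysis}\label{sec:analysis}

Until Section~\ref{sec:planar}, we suppose that $P(1)=0$ and that $(p,\beta)$ is not resonant. The letter $C$ denotes constants that depend only on $(p,\beta)$. We first show that an approximate solution of \eqref{eq:res} must be small, and then that every run of the algorithm produces such a solution.

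\begin{lemma}[Stability]\label{lem:stab}
Let $a\colon\Z\to\R$ have at most polynomial growth, with $a(0)=0$. Let $r$ be positive definite and let $E\ge0$. Suppose that, for every $j\in\Z$, with $E_j=(1+|j|)^2E$,
\begin{align}
a(j)&\ge-E_j,\label{eq:s1}\\
\tilde a(j)&\le\tilde a(1)+r^\sharp(j)+E_j,\label{eq:s2}\\
\Big|\sum_{l\ge0}p_l\big(a(j+l+1)-a(j+l)\big)\Big|&\le E_j.\label{eq:s3}
\end{align}
Then $\max\{\tilde a(1),\,a(-1),\,r(0)\}\le CE$.
\end{lemma}

\begin{proof}
By \eqref{eq:s1}, $\tilde a(j)\ge-CE_j$ and $\tilde a(j)\ge(1-\beta)a(j)-CE_j$. Add \eqref{eq:s2} at $j$ and $-j$ and use \eqref{eq:sharp}. Use also \eqref{eq:s2} at $0$, where $r^\sharp(0)=-r(0)$. This gives
\begin{equation}\label{eq:apriori}
-E_j\le a(j)\le\frac{2\tilde a(1)}{1-\beta}+CE_j,\qquad r(0)\le\tilde a(1)+CE .
\end{equation}
It is thus enough to prove that $\tilde a(1)\le CE$. If no such constant exists, by homogeneity there is a sequence of admissible triples with $\tilde a(1)=1$ and $E\to0$. By \eqref{eq:apriori} and $|r(j)|\le r(0)$, a subsequence converges pointwise, and dominated convergence applies to the series defining $\tilde a$ and to \eqref{eq:s3}. The limit $(a,r)$ satisfies \eqref{eq:res}. Moreover, $r$ is positive definite, $a$ is bounded, $\tilde a(1)=1$, and $(T-1)P(T)a=0$, where $T$ is the shift $Ta(j)=a(j+1)$.

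Write $(z-1)P(z)=P_1(z)P_2(z)$, where $P_1$ is a polynomial with roots in $Z$ and $P_2$ is analytic and nonzero near the unit circle. The Laurent coefficients of $1/P_2$ are summable, so $P_2(T)$ is invertible on bounded sequences. Hence $P_1(T)a=0$. The bounded solutions of this linear recurrence have the form $\sum_{z\in Z}c_zz^j$. Thus $(p,\beta)$ is resonant, a contradiction.
\end{proof}

We now let Assumptions~\ref{ass:0}--\ref{ass:2} hold, fix $n\ge1$, and freeze the run outside $\{0,\dots,n\}$. That is, $(x^k,g^k,W_k)$ is replaced by its value at $0$ for $k<0$ and by its value at $n$ for $k>n$, and $h^k$ is computed from the frozen sequence. Since $P(1)=0$, we have $W_0=\varepsilon\,\mathrm{Id}$. Set
\begin{gather*}
s^k=x^{k+1}-x^k,\qquad\xi^k=g^k-g(x^k),\qquad v_i^k=w_i^k-\varepsilon,\qquad V=\sum_{i=1}^dv_i^n,\\
\omega=\operatorname{diam}\{g^k,\,g(x^k)\mid0\le k\le n\},\qquad\cE=\Lambda+\EE[RV+D\omega].
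\end{gather*}
Then $s^k=0$ unless $0\le k<n$, and $\norm{\xi^k}\le\omega$, $\norm{h^k}\le C\omega$. By monotonicity of the weights,
\begin{equation}\label{eq:shift}
\sum_{i=1}^d\sum_{k\in\Z}|w_i^{k+j}-w_i^k|=|j|V .
\end{equation}
For $0\le k<n$, the definition of the proximity operator gives
\begin{equation}\label{eq:opt}
-m^k-\eta^{-1}W_ks^k\in\partial\varphi(x^{k+1}).
\end{equation}
Adding $g(x^{k+1})$ yields a subgradient of $F$, whence
\begin{equation}\label{eq:crude}
F(x^{k+1})-F_\star\le D\norm{g(x^{k+1})-m^k}+\frac{D^2}{\eta}\norm{W_k}\le D\omega+\frac{D^2}\eta(\varepsilon+V).
\end{equation}
The first inequality and Assumption~\ref{ass:2} show by induction that every $g^k$ is square integrable. In particular, all the expectations below are finite.

Introduce the linearization errors
\[
B_k(x)=f(x)-f(x^k)-\pair{g^k}{x-x^k},\qquad\tilde B_k=(1-\beta)\sum_{l\ge0}\beta^lB_{k-l},
\]
and the two sequences to which Lemma~\ref{lem:stab} will be applied:
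\begin{equation}\label{eq:ar}
a(j)=\EE\sum_{k\in\Z}B_k(x^{k+j}),\qquad r(j)=\frac1\eta\,\EE\sum_{k\in\Z}\pair{W_k^{1/2}s^k}{W_{k+j}^{1/2}s^{k+j}} .
\end{equation}
The sequence $r$ is positive definite, being an expected autocorrelation. By convexity, $B_k(x^{k'})$ lies between $\pair{g(x^k)-g^k}{x^{k'}-x^k}$ and $\pair{g(x^{k'})-g^k}{x^{k'}-x^k}$. So it is at most $D\omega$ in absolute value, and it vanishes if $k,k'\le0$ or $k,k'\ge n$. It follows that $a$ grows at most linearly, that $\tilde a(j)=\EE\sum_{k\in\Z}\tilde B_k(x^{k+j})$, and that
\begin{equation}\label{eq:boundary}
\Big|\tilde a(j)-\EE\sum_{k=0}^{n-1}\tilde B_k(x^{k+j})\Big|\le(1-\beta)\sum_{l\ge0}\beta^l(2|j|+l)\,\EE[D\omega]\le C(1+|j|)\cE .
\end{equation}

\begin{lemma}\label{lem:corr}
For every $j\in\Z$ and $\lambda\in\,]0,1]$,
\[
\EE\sum_{k=0}^{n-1}\big(|\pair{h^{k-j}}{s^k}|+|\pair{\xi^{k-j}}{s^k}|\big)\le C(1+|j|)\Big(\lambda r(0)+\frac\cE\lambda\Big).
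\]
\end{lemma}

\begin{proof}
At most $1+|j|$ indices satisfy $k-j\notin\{1,\dots,n\}$, and each contributes at most $C\,\EE[D\omega]$. For $1\le k\le n$, consider the convex function on $X_i$
\[
H_i^k(u)=\max_{0\le t\le D}\Big\{t\norm u-\frac\lambda\eta w_i^{k-1}t^2\Big\}\le\min\Big\{D\norm u,\ \frac{\eta\norm u^2}{4\lambda w_i^{k-1}}\Big\}.
\]
We have $\norm{h_i^k}^2=(v_i^k-v_i^{k-1})(v_i^k+v_i^{k-1})$ and $v_i^k+v_i^{k-1}\le3\max\{\norm{h_i^k},v_i^{k-1}\}$. Use the first term of the minimum when $\norm{h_i^k}>v_i^{k-1}$, and the second otherwise. This gives $H_i^k(h_i^k)\le(3D+\eta/\lambda)(v_i^k-v_i^{k-1})$. Since $D\le R/2$,
\begin{equation}\label{eq:H}
\EE\sum_{i=1}^d\sum_{k=1}^nH_i^k(h_i^k)\le\frac{3R}\lambda\,\EE[V]\le\frac{3\cE}\lambda .
\end{equation}
For $1\le k\le n$, the vector $\bar h^k:=h^k-p_0\xi^k$ is the conditional expectation of $h^k$ given $\zeta_0,\dots,\zeta_{k-1}$, and $H_i^k$ depends only on these samples. By Jensen's inequality, \eqref{eq:H} also holds for $\bar h$.

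Let $u$ be $h$ or $\bar h$. Since $\norm{s_i^k}\le D$, whenever $1\le k-j\le n$ we have
\[
|\pair{u^{k-j}}{s^k}|\le\sum_{i=1}^dH_i^{k-j}(u_i^{k-j})+\frac\lambda\eta\sum_{i=1}^dw_i^{k-j-1}\norm{s_i^k}^2 .
\]
By \eqref{eq:shift}, the expected sum over $k$ of the last term is at most $\lambda r(0)+(1+|j|)\cE$. The statement follows from \eqref{eq:H} and $\xi^k=(h^k-\bar h^k)/p_0$.
\end{proof}

\begin{lemma}[The Basic Inequalities]\label{lem:basic}
For every $\lambda\in\,]0,1]$, the sequences in \eqref{eq:ar} satisfy \eqref{eq:s1}--\eqref{eq:s3} with $E=C(\lambda r(0)+\cE/\lambda)$.
\end{lemma}

\begin{proof}
By convexity, $B_k(x^{k+j})\ge-\pair{\xi^k}{x^{k+j}-x^k}\ge-\sum_{|l|\le|j|}|\pair{\xi^k}{s^{k+l}}|$. Summing over $k$ and using Lemma~\ref{lem:corr} gives \eqref{eq:s1}. Next,
\[
a(j+1)-a(j)=\EE\Big[f(x^n)-f(x^0)-\sum_{k=0}^{n-1}\pair{g^{k-j}}{s^k}\Big].
\]
Since $P(1)=0$, the sum in \eqref{eq:s3} equals $-\EE\sum_k\pair{h^{k-j}}{s^k}$, and Lemma~\ref{lem:corr} applies again.

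It remains to prove \eqref{eq:s2}. The function $f-\tilde B_k$ is affine with slope $m^k$. Thus \eqref{eq:opt} says that, for $0\le k<n$ and $x\in\dom\varphi$,
\begin{equation}\label{eq:prox}
\tilde B_k(x)\le\tilde B_k(x^{k+1})+F(x)-F(x^{k+1})+\frac1\eta\pair{W_ks^k}{x-x^{k+1}} .
\end{equation}
Take $x=x^{k+j}$, sum over $0\le k<n$, and take expectations. By \eqref{eq:boundary}, the terms involving $\tilde B_k$ give $\tilde a(j)$ and $\tilde a(1)$, up to $C(1+|j|)\cE$. The values of $F-F_\star$ cancel, except for at most $|j-1|$ with each sign, so by \eqref{eq:crude} they contribute at most $|j-1|\cE$. Finally, $x^{k+j}-x^{k+1}$ equals $\sum_{l=1}^{j-1}s^{k+l}$ for $j\ge1$ and $-\sum_{l=j}^0s^{k+l}$ for $j\le0$. Since $|w-\sqrt{ww'}|\le|w-w'|$, \eqref{eq:shift} gives
\[
\Big|\frac1\eta\,\EE\sum_k\pair{W_ks^k}{s^{k+l}}-r(l)\Big|\le|l|\frac{D^2}\eta\,\EE[V]\le|l|\cE .
\]
The last term of \eqref{eq:prox} therefore contributes at most $r^\sharp(j)+(1+|j|)^2\cE$.
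\end{proof}

We can now bound the objective gap in terms of the accumulator.

\begin{proposition}\label{prop:key}
Let
\[
A_n=\sum_{k=0}^n\EE[F(x^k)-F_\star]+\sum_{k=1}^n\EE[D_f(x^{k-1},x^k)].
\]
Then $A_n\le C\cE$ and $\EE\sum_{k=0}^{n-1}\tilde B_k(x^{k+1})\le C\cE$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:stab} and~\ref{lem:basic}, $\max\{\tilde a(1),a(-1),r(0)\}\le C(\lambda r(0)+\cE/\lambda)$. Choosing $\lambda$ with $C\lambda\le1/2$ shows that all three quantities are at most $C\cE$. The second assertion then follows from \eqref{eq:boundary}. By unbiasedness, $a(-1)$ equals the second sum in $A_n$.

For $x^\star\in\argmin F$, \eqref{eq:prox} gives
\begin{equation}\label{eq:fejer}
F(x^{k+1})-F_\star+\tilde B_k(x^\star)\le\tilde B_k(x^{k+1})+\frac1{2\eta}\big(\norm{x^k-x^\star}_{W_k}^2-\norm{x^{k+1}-x^\star}_{W_k}^2\big).
\end{equation}
By unbiasedness and convexity, $\EE[\tilde B_k(x^\star)]\ge0$. The differences of squared distances sum to at most $D^2(\varepsilon+V)$. This bounds the first sum in $A_n$.
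\end{proof}

\subsection{Convergence rates and the classification}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S_n=\sum_{k=0}^n\EE\norm{\xi^k}^2+\sum_{k=1}^n\EE\norm{g(x^k)-g(x^{k-1})}^2$. The sequence $h$ is the convolution of $(g^k-g^{k-1})$ with the summable coefficients of $P(z)/(1-z)$. Young's convolution inequality and the Cauchy--Schwarz inequality give $\EE[V]\le C\sqrt{dS_n}$. Moreover, $\EE[\omega]\le LD^\nu+2\sqrt{S_n}$. Hence
\begin{equation}\label{eq:ES}
\cE\le\Lambda+LD^{1+\nu}+CR\sqrt{dS_n}.
\end{equation}
For $\nu>0$, the H\"older cocoercivity inequality \citep[Corollary~3.5.7]{zalinescu} reads
\[
\norm{g(x)-g(y)}^2\le(2/q)^qL^{2-q}D_f(x,y)^q\le3L^{2-q}D_f(x,y)^q,
\]
and for $\nu=0$ the bound by the last term is Assumption~\ref{ass:1}. Together with Assumption~\ref{ass:2} and the concavity of $t\mapsto t^q$, this gives
\begin{equation}\label{eq:SA}
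S_n\le CL^{2-q}n^{1-q}A_n^q+2n\sigma^2 .
\end{equation}
By Proposition~\ref{prop:key}, we obtain $A_n\le\alpha+\alpha'A_n^{q/2}$, with
\[
\alpha=C\big(\Lambda+LD^{1+\nu}+\sigma R\sqrt{dn}\big),\qquad\alpha'=C\sqrt d\,R\,L^{1-q/2}n^{(1-q)/2}.
\]
Since $q\le1$ and $1-q/2=1/(1+\nu)$, Young's inequality yields $A_n\le2\alpha+2(\alpha')^{1+\nu}$. We conclude using $(1-q)(1+\nu)=1-\nu$, $D\le R$, and $\EE[F(\bar x^n)-F_\star]\le A_n/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sufficiency is Theorem~\ref{thm:upper}. For a pair with $P(1)\ne0$, Proposition~\ref{prop:tilt} contradicts \eqref{eq:rate} with $\nu=1$. For a resonant pair, the problems of Theorem~\ref{thm:lower} have $\nu=0$, $L\le2G$, $R=5$ and $\Lambda\le2G+4\sqrt n$. On them \eqref{eq:rate} would give a gap of order at most $n^{-1/2}$, which is impossible.
\end{proof}

\subsection{Convergence of the iterates in the Lipschitz-smooth setting}

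\begin{proof}[Proof of Theorem~\ref{thm:iterates}(i)]
For $\nu=1$ and $\sigma=0$, the proof of Theorem~\ref{thm:upper} bounds $A_n$ uniformly in $n$. By \eqref{eq:ES} and \eqref{eq:SA}, the same is true of $\cE$. Therefore $F(x^k)\to F_\star$, and every weak cluster point is a minimizer. Moreover, $W_k$ converges in norm to some $W_\infty\succeq\varepsilon\,\mathrm{Id}$.

Since the gradients are exact, $\tilde B_k\ge0$. For $x^\star\in\argmin F$, \eqref{eq:fejer} gives
\[
\norm{x^{k+1}-x^\star}^2_{W_{k+1}}\le\norm{x^k-x^\star}^2_{W_k}+2\eta\tilde B_k(x^{k+1})+D^2\sum_{i=1}^d(w_i^{k+1}-w_i^k).
\]
The last two terms are summable, by Proposition~\ref{prop:key} and the convergence of $W_k$. Hence $\norm{x^k-x^\star}_{W_k}$ converges, and so does $\norm{x^k-x^\star}_{W_\infty}$. These are the hypotheses of the lemma of \citet{opial} in the metric $W_\infty$, which gives weak convergence.
\end{proof}

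\subsection{Nonconvergence of the iterates in the H\"older-smooth setting}\label{sec:planar}

We use a valley whose floor is a segment of minimizers. The iterates oscillate across the valley with decreasing amplitude. Each crossing pushes them along the floor, in a direction that depends on the amplitude.

Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Set $b(y)=|y|^{1+\nu}/(1+y^2)$, $c(y)=\sin\log\log(e+y^{-2})$, and
\begin{equation}\label{eq:planar}
f(x,y)=\frac{|y|^{1+\nu}}{1+\nu}+(|x|-1)_+^{1+\nu}+\tau\,b(y)\chi(x)\,(x-c(y))^2,
\end{equation}
where the last term is zero for $y=0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:planar}
For $\nu\in\,]0,1[$ and all sufficiently small $\tau>0$, the function \eqref{eq:planar} is convex and coercive, and its gradient is $\nu$-H\"older continuous on $\R^2$. Moreover, $\partial_yf(x,y)=\sign(y)|y|^\nu(1+\cO(\tau))$, uniformly in $(x,y)$.
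\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}(ii)]
Multiplying $f$ by a positive constant has the same effect as dividing $\varepsilon$ by it. We may thus work with \eqref{eq:planar} and take $\varepsilon$ as large as we wish. Constants in this proof may depend on everything except $n$. Denote the iterates by $(x_n,y_n)$, and set
\[
\ell_n=\gamma_n^{1/(1-\nu)},\qquad u_n=|y_n|/\ell_n,\qquad\alpha_n=2\tau\gamma_nb(y_n).
\]
As long as $|x_n|\le1$,
\begin{equation}\label{eq:dyn}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nc(y_n),\qquad y_{n+1}=-\sign(y_n)\,\ell_n\big(u_n^\nu(1+\cO(\tau))-u_n\big).
\end{equation}

\noindent\textbf{Step 1.} The function $\Phi(u)=u^\nu-u$ is positive and concave on $]0,1[$, with maximum less than $1$. Choose $u_+\in\,]\max\Phi,1[$. Then choose $u_-\in\,]0,u_+[$ so small that $\Phi(u_-)$ and $\Phi(u_+)$ both exceed $u_-$. Thus $\Phi$ maps $I=[u_-,u_+]$ into its interior. Fix $\tau$ so small that all the perturbed maps in \eqref{eq:dyn} send $I$ into a fixed compact subset of its interior. Start at $x_0=0$ and $y_0=\frac12(u_-+u_+)(\eta/\varepsilon)^{1/(1-\nu)}$.

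While the iterates stay in $[-1,1]^2$, the quantities $w_0-\varepsilon$ and $w_{n+1}-w_n$ are bounded independently of $\varepsilon$ and $n$. So, for $\varepsilon$ large, $u_0\in I$, every $\ell_n$ is small, and $\ell_n/\ell_{n+1}$ is uniformly close to $1$. By \eqref{eq:dyn} and induction, for every $n$ we have $(x_n,y_n)\in[-1,1]^2$, $u_n\in I$, $y_ny_{n+1}<0$, and
\[
\tau u_-^{1+\nu}\ell_n^2\le\alpha_n\le1 .
\]
If $(w_n)$ is bounded, then $(y_n)$ alternates in sign and stays away from zero, and we are done. Suppose from now on that $v_n:=w_n-\varepsilon\to+\infty$.

\noindent\textbf{Step 2.} We have $\norm{g^k}=\cO(\ell_k^\nu)$ and $w_n/w_k=\cO(1+n-k)$ for $0\le k\le n$. Since $p$ decays exponentially, $\norm{h^n}=\cO(\ell_n^\nu)$, with either initialization. Hence, for some $M>0$ and all large $n$,
\begin{equation}\label{eq:clock}
\log v_n-\log v_{n-1}\le\frac{\norm{h^n}^2}{2v_{n-1}^2}=\cO(\gamma_n^2\ell_n^{2\nu})=\cO(\ell_n^2)\le M\alpha_n .
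\end{equation}

\noindent\textbf{Step 3.} The sequence $\log\log v_n$ tends to $+\infty$ with vanishing increments. Moreover, $\log\log(e+y_n^{-2})-\log\log v_n$ converges. The sine is at least $1/2$ on intervals of length $2\pi/3>1$. So there are arbitrarily late intervals $[n_1,n_2]$ on which $c(y_n)\ge1/2$ and for which $\log v_{n_2}\ge e\log v_{n_1}$. By \eqref{eq:clock}, the sum of $\alpha_n$ over these intervals tends to $+\infty$. On them, \eqref{eq:dyn} gives
\[
(\tfrac12-x_{n+1})_+\le(1-\alpha_n)(\tfrac12-x_n)_+ .
\]
Therefore $\limsup_nx_n\ge1/2$. In the same way, $\liminf_nx_n\le-1/2$.
\end{proof}

\section{Conclusions}

We characterized the linear filters whose accumulation gives a universal proximal gradient method. Such a filter must ignore constant gradients, and the other frequencies that it ignores must not resonate. The first difference is the shortest filter with these properties, and every filter that has them enjoys the same rates, with block-wise metrics and noise. Convergence of the iterates behaves differently: without momentum, no choice of filter secures it below Lipschitz-smoothness.

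\textbf{Future work.}
The constant in Theorem~\ref{thm:upper} comes from a compactness argument, and we do not know how it grows near a resonance. For a general resonant pair we proved a worst-case loss of at least $\sqrt{\log n}$, while the frequencies in $\Theta$ prevent convergence altogether. Whether some resonant filter converges at an intermediate rate remains open. Our positive results also assume a bounded domain and a cumulative metric, so unbounded domains and exponentially averaged metrics remain to be classified.

\appendix

\section{Missing proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Let $\mathcal D_l(\theta)=\sum_{|j|<l}e^{ij\theta}=\sin((l-\frac12)\theta)/\sin(\theta/2)$. By Herglotz's theorem, $r(j)=\int_{[0,\pi]}\cos(j\theta')\,d\mu(\theta')$ for a finite measure $\mu\ge0$. For $l\ge1$ we have $\psi(l)=\frac12\sum_{|j|<l}r(j)=\frac12\int\mathcal D_l\,d\mu$. Thus $\Gamma$ is even and summable, and
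\[
\sum_{j\in\Z}\Gamma(j)e^{ij\theta}=\frac12\int_{[0,\pi]}\sum_{l\ge1}\kappa^l\mathcal D_l(\theta)\mathcal D_l(\theta')\,d\mu(\theta').
\]
By continuity, it suffices to show that the inner sum is nonnegative for $\theta,\theta'\in\,]0,\pi]$. This sum is a positive multiple of $J(\theta-\theta')-J(\theta+\theta')$, where
\[
J(t)=\sum_{l\ge1}\kappa^l\cos((l-\tfrac12)t)=\frac{\kappa(1-\kappa)\cos(t/2)}{(1+\kappa)^2-4\kappa\cos^2(t/2)} .
\]
The right-hand side is an increasing function of $\cos(t/2)$, and $\cos\frac{\theta-\theta'}2\ge\cos\frac{\theta+\theta'}2$.
\end{proof}

\section{Missing proofs of Sections~\ref{sec:main} and~\ref{sec:analysis}}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) If $Z=\{1\}$, the sequence $a$ in Definition~\ref{def:res} is constant, and $a(0)=0$ forces $a=0$.

(ii) In view of Proposition~\ref{prop:star} and Theorem~\ref{thm:class}, we must show that a resonant pair $(p,0)$ has a zero with argument in $\Theta$. We may suppose that $-1\notin Z$. Let $(a,r)$ satisfy \eqref{eq:res}. By \eqref{eq:sharp}, $a(j)+a(-j)\le2a(1)$ for every $j$. Write $a=\sum_ia_i$, where
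\[
a_i(j)=\alpha_i(1-\cos j\theta_i)+\alpha_i'\sin j\theta_i
\]
and the $\theta_i\in\,]0,\pi[$ are the arguments of the zeros in the upper half-plane. By independence, $0=\inf a=\sum_i\inf a_i$. Since $a_i(0)=0$, every $a_i$ is nonnegative. Independence also gives $\sum_i\sup_j\alpha_i(1-\cos j\theta_i)\le\sum_ia_i(1)$. So the same inequality holds for some single nonzero $a_i$, whose mean $\alpha_i$ is positive. Dropping the index and normalizing, we have
\begin{equation}\label{eq:single}
\inf_j\,(1-\cos j\theta+\alpha'\sin j\theta)\ge0,\qquad\sup_j\,(-\cos j\theta)\le-\cos\theta+\alpha'\sin\theta .
\end{equation}
If $\theta/\pi$ were irrational, the first inequality would give $\alpha'=0$ and the second $\cos\theta=-1$, which is false. So $e^{i\theta}$ has finite order $N\ge3$, and $\theta=\pi-k\pi/N$ with $1\le k<N$ and $k\equiv N\pmod 2$. Taking $j\theta\equiv\pm2\pi/N$ in the first inequality gives $|\alpha'|\le\tan(\pi/N)$. The supremum in \eqref{eq:single} is at least $\cos(\pi/N)$. Therefore
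\[
\cos\frac\pi N\le\cos\frac{k\pi}N+\tan\frac\pi N\,\sin\frac{k\pi}N=\frac{\cos((k-1)\pi/N)}{\cos(\pi/N)} .
\]
Since $\cos(2\pi/N)<\cos^2(\pi/N)$, this forces $k\le2$. If $k=2$, then $N$ is even. In both cases $\theta\in\Theta$.

(iii) The polynomial $1-z^N$ vanishes at $-1$ if $N$ is even, and at $e^{i(\pi-\pi/N)}$ if $N\ge3$ is odd. Proposition~\ref{prop:star} applies in both cases, and $N=1$ is covered by (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
Let $\Psi(x,y)=b(y)\chi(x)(x-c(y))^2$. Since $\Psi\ge0$, the function $f$ is coercive. As functions of $\log|y|$, both $\log b$ and $c$ have bounded first and second derivatives. Hence, for some $M>0$ and all $y\ne0$,
\[
|\partial_x^i\partial_y^j\Psi(x,y)|\le M\,b(y)\,|y|^{-j}\qquad(i+j\le2).
\]
This gives the formula for $\partial_yf$, as well as $\norm{\nabla\Psi}=\cO(|y|^\nu)$ and $\norm{\nabla^2\Psi}=\cO(|y|^{\nu-1})$ on all of $\{y\neq0\}$. In particular, $f$ is continuously differentiable. To compare $\nabla\Psi$ at $(x,y)$ and at another point, use the second bound if their distance is at most $|y|/2$, and the first otherwise. This shows that $\nabla\Psi$, and hence $\nabla f$, is $\nu$-H\"older continuous.

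Let $y\ne0$, $|x|\ne1$ and $|x|\le3$. Since $b(y)\le\min\{1,|y|^{1+\nu}\}$, for small $\tau$ we have
\[
\partial_{yy}f\ge\frac\nu2\,\frac{b(y)}{y^2},\qquad|\partial_{xy}f|\le M\tau\,\frac{b(y)}{|y|},\qquad\partial_{xx}f\ge2\tau\,b(y).
\]
The last inequality holds for $|x|\le2$ because $\chi=1$ there. It holds for $2\le|x|\le3$ because the second term of \eqref{eq:planar} has second derivative at least $\nu/2$ there. Thus the Hessian is positive semidefinite as soon as $M^2\tau\le\nu$. This is also true for $|x|>3$, where $\Psi=0$. A continuously differentiable function whose Hessian is positive semidefinite outside finitely many lines is convex.
\end{proof}

\end{document}
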